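# The Price of a Closed Form in Pass@$k$ Thought Pruning: Summary Size versus Worst-Case Success

Claude

*Autonomous unpublished manuscript*

## Abstract

Thought pruning generates many partial solutions and continues only $k$ of them. Salmani, Javanmard, Gupta and Razaviyayn choose these $k$ by optimizing a closed-form surrogate of pass@$k$ in a latent Gaussian model, and they prove a $1-1/e$ guarantee for the surrogate. We determine what such objectives guarantee for pass@$k$ itself as $k\to\infty$.

Suppose that the model is exact, that the representations have unit norm and dimension $d=\omega(\log k)$, and that some $k$ candidates contain a correct solution with probability at least $1/2$. The worst-case pass@$k$ of their method is then $k^{-(3-2\sqrt2)+o(1)}$, the same as that of ranking by quality alone. More generally, consider any objective that sees the kept set only through the sums of $k^\delta$ binary features, where $0<\delta\le1$. If also $d=k^{o(1)}$, the best pass@$k$ that such an objective can guarantee for all of its maximizers is
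$$k^{-(\sqrt{2-2\delta}\,-1)_+^2+o(1)}.$$
The polynomial loss therefore disappears exactly at $\delta=1/2$. We also show that expansions of order $o(\log k)$ cannot guarantee a better exponent than $3-2\sqrt2$, while moments of order $O(\log k)$ guarantee a constant success probability.

## 1 Introduction

A reasoning model is more likely to solve a problem when it makes many attempts, but completing every attempt is expensive. A pruning policy inspects $N$ partial attempts, called *rollouts*, and completes at most $k$. Its goal is a high pass@$k$, the probability that some kept rollout ends in a correct answer.

Salmani et al. [1] model the outcomes by thresholding correlated Gaussian scores. Since pass@$k$ has no closed form in this model, their method, PKTP, expands each log-probability to second order. The resulting surrogate depends on the kept set only through a running scalar, vector and matrix. They prove that it is monotone and submodular, so greedy selection attains a $1-1/e$ fraction of its maximum. They also point out that the expansion is local, and they claim no bound on the true pass@$k$.

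One could try to obtain such a bound by optimizing the surrogate more accurately, expanding to a higher order, learning an encoder of the representations, or keeping different running sums. We study how far each of these changes can go.

The answer comes from two sources of randomness. Rollouts with the same representation share a latent effect, but each has its own outcome noise. With unit-norm representations, about $\sqrt k$ directions with $\sqrt k$ rollouts each are almost as useful as $k$ different directions, while polynomially fewer directions are polynomially worse. An objective built from $D$ running sums cannot force its maximizers to use many more than $D$ directions. We prove that, in the exponent, this is the only obstruction.

**Contributions.** Our results are asymptotic in $k$. They concern representations of a fixed norm in dimension $\omega(\log k)$, and pools whose best pass@$k$ is at least $1/2$. First, we find the exact worst-case exponent of PKTP. Second, we prove a lower bound for every objective built from sums of $k^\delta$ binary features, and we match it in dimension $k^{o(1)}$ by a greedy procedure. Third, we show that moments of order $\Theta(\log k)$ are necessary and sufficient to remove the polynomial loss, and that no encoder turns the guarantee of [1] into a better exponent.

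## 2 Problem Formulation and Related Work

**Setup.** A *pool* consists of $N\ge k$ rollouts. Rollout $i$ has a quality $q_i\in\mathbb R$ and a representation $h_i\in\mathbb R^d$. As in [1], it is correct when
$$Z_i=q_i+h_i^\top f+m_i\ge0,$$
where $f\sim\mathcal N(0,I_d)$ and $m\sim\mathcal N(0,I_N)$ are independent. We write
$$P(S)=\Pr[Z_i\ge0\text{ for some }i\in S],\qquad \mathrm{OPT}=\max_{|S|\le k}P(S).$$
A pool is *solvable* if $\mathrm{OPT}\ge1/2$. All parameters are known, so none of the losses below comes from learning.

**Representations.** The experiments in [1] normalize the representations. We accordingly take $h_i=\rho u_i$, where $\|u_i\|_2=1$ and $\rho>0$ is fixed. Define
$$R=\sqrt{1+\rho^2},\qquad \ell=\sqrt{2\log k},\qquad \gamma(\delta)=\frac{\bigl(R\sqrt{1-\delta}-1\bigr)_+^2}{\rho^2}\quad(0\le\delta\le1).$$
The exponent $\gamma$ decreases from $\gamma(0)=(R-1)/(R+1)$ and first vanishes at $\delta=\rho^2/R^2$. For $\rho=1$, these two values are $3-2\sqrt2\approx0.172$ and $1/2$.

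**Objectives.** Linear Probe keeps the $k$ rollouts of highest quality. PKTP takes $k$ greedy steps on
$$\widetilde P(S)=1-\mathbb E\exp\Bigl(-\sum_{i\in S}W_i\Bigr),\qquad W_i=-\log\Phi(-q_i)+\lambda_ih_i^\top f+\frac{\kappa_i}{2}(h_i^\top f)^2. \tag{1}$$
Here $\Phi$ and $\phi$ are the standard Gaussian distribution function and density, $\lambda_i=\phi(q_i)/\Phi(-q_i)$, and $\kappa_i=\lambda_i(\lambda_i-q_i)$. It is shown in [1, Lemma 1 and Theorem 2] that $W_i>0$ and that greedy selection attains $(1-1/e)\max_{|S|\le k}\widetilde P(S)$.

**Definition 1.** A *criterion of size $D$* consists of a feature map $\varphi(q,h)\in\{0,1\}^D$ and an arbitrary function $\Psi:\mathbb Z^D\to\mathbb R$. It gives the set $S$ the score $\Psi\bigl(\sum_{i\in S}\varphi(q_i,h_i)\bigr)$.

A fixed-point feature with $B$ bits counts as $B$ binary features. Up to this precision factor, the PKTP objective has size $O(d^2)$. A Monte Carlo estimate of $P$ from $M$ draws $f_j$ has size $M$, with features $\log\Phi(-q-h^\top f_j)$.

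**Definition 2.** An objective has *order $r$* if it depends on $S$ only through the tensors $\sum_{i\in S}a(q_i)h_i^{\otimes j}$, for $0\le j\le r$ and arbitrary functions $a$. Precision is unrestricted.

Expanding each log-probability to order $r$ gives an objective of this kind. Throughout, maximizers are taken over $|S|\le k$.

**Related work.** Maximizing the probability of at least one success appears in information retrieval [2] and in batch Bayesian optimization, where Wilson et al. [3] combine Monte Carlo estimates with greedy selection. The generic analysis of sample averages [4] asks for order $k\log N$ draws at constant accuracy. Our upper bound uses polynomially fewer draws for a coarser guarantee.

De et al. [5] approximate a Gaussian supremum by a sparse, shifted process tailored to one set, whereas our criterion must serve all sets at once. Singh and Singh [6] use moment problems to study what a fixed number of rollouts reveals about pass@$k$, which is a question of evaluation. We know of no earlier bound relating the size or order of a selection objective to the pass@$k$ it guarantees.

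Several ingredients are classical. Our support reduction is the pigeonhole argument of Eisenbrand and Shmonin [7], and it plays the role of the deterministic lower bound for counting distinct elements [8]. The two-level tail computation is of the kind used for Derrida's generalized random energy model [9]. We also use Nelson's hypercontractive inequality [10] and Maurey's sampling argument [11].

## 3 Results

### 3.1 The pass@$k$ of PKTP

**Theorem 1 (Exact exponent of PKTP).** *Let $d/\log k\to\infty$.*

1. *On every solvable pool, the sets kept by PKTP and by Linear Probe satisfy $P(S)\ge k^{-\gamma(0)-o(1)}$.*
2. *There is a solvable pool of $2k$ rollouts, with $q_i$ affine in $h_i$, on which both keep the same set $S$, and $P(S)\le k^{-\gamma(0)+o(1)}$. This set is the unique maximizer of $\widetilde P$. On the same pool, $k$ uniformly random rollouts succeed with probability $1-o(1)$.*

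The proof is in Appendix B.1. The correlation term of PKTP thus leaves the worst-case exponent of Linear Probe unchanged, and exact optimization of the surrogate does not help.

### 3.2 Criteria of a given size

Our main result allows both the features and the score to be redesigned.

**Theorem 2 (Sharp trade-off).** *Let $d/\log k\to\infty$ and $D=k^{\delta+o(1)}$, where $0\le\delta\le1$.*

1. *There is a solvable pool of $k^2$ rollouts of equal quality on which every criterion of size $D$ has a maximizer $S$ with*
$$P(S)\le k^{-\gamma(\delta)+o(1)}.$$
2. *Suppose also that $\delta>0$ and $d=k^{o(1)}$. There is a criterion of size at most $D$ such that, on every solvable pool, every maximizer satisfies*
$$P(S)\ge k^{-\gamma(\delta)-o(1)}.$$
*Random sampling produces such a criterion with probability at least $0.99$. Given the criterion, polynomially many greedy passes find a set with the same guarantee.*

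The proofs are in Appendices B.2 and B.3. The pool in part 1 is fixed before the criterion, so even features trained on that pool obey the bound. For a given criterion, the bound also holds on a pool with pairwise distinct representations. On a larger pool, it holds when ties are broken uniformly at random (Appendix B.2).

To see where the threshold comes from, take $k^\delta$ orthogonal directions with $k^{1-\delta}$ rollouts each. The best direction contributes about $\rho\ell\sqrt\delta$ to the score, and the best noise along it contributes about $\ell\sqrt{1-\delta}$. With $k$ orthogonal directions, the best total is about $R\ell$. The two totals meet at $\delta=\rho^2/R^2$.

Part 2 must handle arbitrary geometry and arbitrary qualities. Its features count the rollouts whose latent effect exceeds a given level, for each of about $D$ draws of $f$. So few draws may not resolve the high level at which the optimal set succeeds. We use hypercontractivity to pass to a subset and a lower level that the draws do resolve. A Gaussian coupling then transfers the evidence back to a higher level, for any set that passes the test. Together, the two steps cost at most $k^{\gamma(\delta)+o(1)}$.

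### 3.3 Higher-order expansions and learned encoders

The next two results need neither an upper bound on $d$ nor finite precision.

**Theorem 3 (Order of the expansion).** *Let $d/\log k\to\infty$.*

1. *If $r=o(\log k)$, there is a solvable pool on which every objective of order $r$ has a maximizer with $P(S)\le k^{-\gamma(0)+o(1)}$.*
2. *For $r=\lceil2\log k/\log(R/\rho)\rceil$, there is an objective of order $r$ whose maximizers satisfy $P(S)\ge(1-1/e)(\mathrm{OPT}-2/k)$ on every pool.*

The proof is in Appendix B.4.

Salmani et al. also suggest replacing $h_i$ by a learned encoding. A very wide encoder escapes Theorem 2. Even then, an approximation guarantee for the surrogate cannot certify a better exponent.

**Proposition 1 (Arbitrary encoders).** *Let $d/\log k\to\infty$ and $1\le r=o(\log k/\log\log k)$. In (1), replace $W_i$ by any nonnegative polynomial of degree at most $r$, determined by $(q_i,h_i)$, in a common standard Gaussian vector of any finite dimension. On the pool of Theorem 2(1), some set $S$ with $|S|\le k$ satisfies*
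$$\widetilde P(S)\ge\Bigl(1-\frac1{\log k}\Bigr)\max_{|S'|\le k}\widetilde P(S'),\qquad P(S)\le k^{-\gamma(0)+o(1)}.$$

The proof is in Appendix B.5. The case $r=2$ includes PKTP with any encoder.

## 4 Conclusion

For unit-norm representations in the dimensions of Theorem 2, removing the polynomial loss on solvable pools takes $k^{1/2+o(1)}$ additive features. Below this size, the optimal exponent is $\gamma(\delta)$. PKTP has the exponent $\gamma(0)$.

These are worst-case statements for growing $k$, and they do not conflict with the gains measured in [1] for $k\le16$. Theorems 2 and 3 limit objectives, and they do not cover algorithms that break ties using further information about the rollouts. We leave open whether a constant success probability is possible just above the threshold, and whether exact maximization of a determinant with a very wide encoder can remove the polynomial loss.

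## A Derivations

Throughout, $k$ is sufficiently large and implicit constants depend only on $\rho$. Write $\bar\Phi(z)=\Phi(-z)$. For $z\ge0$ we have $\phi(z+1)\le\bar\Phi(z)\le e^{-z^2/2}$. Hence
$$\bar\Phi(z+O(1))=e^{-z^2/2}k^{o(1)}\qquad\text{uniformly for }0\le z=O(\ell). \tag{2}$$

### A.1 Few directions and many directions

**Lemma 1.** *Let $b=(1+o(1))R\ell$. Suppose that $|S|\le k$, that all qualities in $S$ equal $-b$, and that $S$ has at most $k^{\delta+o(1)}$ distinct representations. Then $P(S)\le k^{-\gamma(\delta)+o(1)}$.*

*Proof.* Put $\sigma=\sqrt{1-\delta}$. We may assume $R\sigma>1$, since otherwise $\gamma(\delta)=0$. Then $\alpha=(R/\sigma-1)/\rho^2$ lies in $(0,1)$.

Consider $n$ rollouts with a common direction $u$. We use $\min\{1,a\}\le a^\alpha$ and the bound $\bar\Phi(z)\le e^{\tau^2/2-\tau z}$, valid for all real $z$ and $\tau\ge0$. The probability that one of the $n$ rollouts succeeds is at most
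$$\mathbb E\bigl(n\bar\Phi(b-\rho u^\top f)\bigr)^\alpha\le n^\alpha\exp\Bigl(\frac{\alpha\tau^2(1+\alpha\rho^2)}2-\alpha\tau b\Bigr).$$
For $\tau=b/(1+\alpha\rho^2)=b\sigma/R$, this is $n^\alpha k^{-\alpha R\sigma+o(1)}$.

By concavity, the group sizes $n_j$ satisfy $\sum_jn_j^\alpha\le k^{\delta(1-\alpha)+\alpha+o(1)}$. A union bound over the groups gives the exponent
$$\delta(1-\alpha)+\alpha-\alpha R\sigma=1-\sigma^2-\frac{(R-\sigma)^2}{\rho^2}=-\frac{(R\sigma-1)^2}{\rho^2}.\qquad\square$$

**Lemma 2.** *Let $d_0/\log k\to\infty$. There are distinct $v_1,\dots,v_k\in\{\pm d_0^{-1/2}\}^{d_0}$ and $b_0=(1-o(1))R\ell$ with the following property. Every set of rollouts of quality $-b_0$ that uses at least $k/3$ of the representations $\rho v_j$ has $P(S)=1-o(1)$.*

*Proof.* Put $\varepsilon=\sqrt{6\log k/d_0}=o(1)$. For independent uniform sign vectors, Hoeffding's inequality gives $\Pr[v_i^\top v_j>\varepsilon]\le k^{-3}$. We can therefore fix vectors whose pairwise inner products are at most $\varepsilon$.

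Take $\lceil k/3\rceil$ rollouts with different directions. Their centered scores have variance $R^2$ and covariances at most $\rho^2\varepsilon$. Slepian's inequality [12] says that raising covariances at fixed variances makes a centered Gaussian maximum stochastically smaller. The maximum of these scores therefore dominates
$$\rho\sqrt\varepsilon\,g_0+\sqrt{R^2-\rho^2\varepsilon}\,\max_{1\le j\le\lceil k/3\rceil}g_j,$$
where the $g_j$ are independent standard Gaussians. Divided by $R\ell$, this variable tends to $1$ in probability. Choose $b_0$ so that $b_0/(R\ell)$ tends to $1$ from below sufficiently slowly. $\square$

### A.2 Moving between levels

Let $S^b=\{i\in S:q_i\ge-b\}$. For $n>0$, define
$$X_S(x,f)=|\{i\in S:u_i^\top f\ge x\}|,\qquad C_S(x,n)=\mathbb E\min\{1,X_S(x,f)/n\}.$$
The function $C_S$ is nonincreasing in $x$, and
$$C_S(x,n')\ge\min\{1,n/n'\}\,C_S(x,n). \tag{3}$$

Given $f$, the rollouts counted by $X_{S^b}(y,f)$ succeed independently, each with probability at least $p=\bar\Phi(b-\rho y)$. Since $1-(1-p)^X\ge\frac12\min\{1,pX\}$, inequality (3) gives
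$$P(S)\ge\tfrac12\min\{1,n\bar\Phi(b-\rho y)\}\,C_{S^b}(y,n). \tag{4}$$

The next two proofs use the weights
$$\chi_i(f)=\begin{cases}\min\{1,n/X_S(x,f)\},&u_i^\top f\ge x,\\0,&\text{otherwise.}\end{cases}$$
They lie in $[0,1]$, and their sum over $S$ is $\min\{n,X_S(x,f)\}$. For $s\in[0,1]$, let $f^s=sf+\sqrt{1-s^2}\,f'$, where $f'$ is an independent copy of $f$. The pair $(f,f^s)$ is exchangeable.

**Lemma 3 (Raising the level).** *For $0\le x\le y$,*
$$C_S(y,n)\ge\bar\Phi\bigl(\sqrt{y^2-x^2}\bigr)\,C_S(x,n).$$

*Proof.* We may assume $x<y$. Put $s=x/y$. Whenever $u_i^\top f\ge x$,
$$\Pr[u_i^\top f^s\ge y\mid f]\ge\bar\Phi\Bigl(\frac{y-sx}{\sqrt{1-s^2}}\Bigr)=\bar\Phi\bigl(\sqrt{y^2-x^2}\bigr).$$
Now take expectations in
$$\min\{n,X_S(y,f^s)\}\ge\sum_{i\in S}\chi_i(f)\,\mathbf 1\{u_i^\top f^s\ge y\}.\qquad\square$$

**Lemma 4 (Lowering the level).** *Suppose that $|S|\le k$, $n\ge1$ and $\pi:=C_S(x,n)\ge1/k$. There is a nonempty $T\subseteq S$ such that, for every $s\in[0,1]$,*
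$$C_T\bigl(sx,\;n^{s^2}|T|^{1-s^2}\bigr)\ge\pi e^{-O(\ell)}.$$

*Proof.* Put $a_i=\mathbb E\chi_i$, so that $\sum_ia_i=n\pi$. The indices with $a_i<1/(2k^2)$ contribute at most half of this sum. Split the others into $O(\ell^2)$ dyadic classes. One class $T$ satisfies, for some $a\in[1/(2k^2),1]$,
$$a/2<a_i\le a\quad(i\in T),\qquad \sum_{i\in T}a_i=\Omega(n\pi/\ell^2).$$
Since $\sum_ia_i\le n$, we also have $a\le2n/|T|$.

Let $\psi_i(f)=\mathbb E[\chi_i(f^s)\mid f]$. Then $\sum_{i\in T}\psi_i\le n$. If $u_i^\top f\ge x$, then $u_i^\top f^s\ge sx$ with conditional probability at least $1/2$. By exchangeability,
$$\mathbb E\bigl[\psi_i(f)\mathbf 1\{u_i^\top f\ge sx\}\bigr]=\mathbb E\bigl[\chi_i(f)\mathbf 1\{u_i^\top f^s\ge sx\}\bigr]\ge a_i/2. \tag{5}$$

Put $\varepsilon=1/\ell$. Nelson's inequality [10] states that $\|\psi_i\|_{1+\varepsilon}\le\|\chi_i\|_{1+s^2\varepsilon}$. Using $0\le\chi_i\le1$ and $(1-s^2)/(1+s^2\varepsilon)\ge1-s^2-\varepsilon$, we obtain
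$$\mathbb E\psi_i^{1+\varepsilon}\le a_i^{(1+\varepsilon)/(1+s^2\varepsilon)}\le a_i\,a^{\varepsilon(1-s^2-\varepsilon)}.$$
For $B=4^{1/\varepsilon}a^{1-s^2-\varepsilon}$, it follows that
$$\mathbb E[\psi_i\mathbf 1\{\psi_i>B\}]\le B^{-\varepsilon}\,\mathbb E\psi_i^{1+\varepsilon}\le a_i/4. \tag{6}$$

Pointwise,
$$\sum_{i\in T}\psi_i\,\mathbf 1\{u_i^\top f\ge sx,\ \psi_i\le B\}\le\min\{n,\,BX_T(sx,f)\}.$$
By (5) and (6), the left side has mean at least $\sum_{i\in T}a_i/4$. Hence $C_T(sx,n/B)=\Omega(\pi/\ell^2)$. The bounds on $a$ give $B\le e^{O(\ell)}(n/|T|)^{1-s^2}$, and (3) completes the proof. $\square$

### A.3 Sampling the latent factor

Given $f_1,\dots,f_M$, let $\widehat C_S(x,n)$ be the average of $\min\{1,X_S(x,f_j)/n\}$ over $j$.

**Lemma 5.** *Let $K,d\le k$ be positive integers and let $0<\eta<1/2$. For some $M=O(Kd\,\eta^{-2}\log^2(k/\eta))$, independent standard Gaussian draws have the following property with probability at least $0.99$. For all sets $S$ in all pools, all $x$, and all positive integers $n\ge|S|/K$,*
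$$\widehat C_S(x,n)\ge\tfrac12C_S(x,n)-\eta,\qquad C_S(x,n)\ge\tfrac12\widehat C_S(x,n)-\eta.$$

*Proof.* Unions of at most $K$ halfspaces in $\mathbb R^d$ have VC dimension $V=O(dK\log(2K))$ [13]. With probability at least $0.99$, a sample of size $O(V\eta^{-2}\log(V/\eta))$ estimates the measures of all these unions to within $\eta$ [14]. Fix such a sample.

List the halfspaces $\{f:u_i^\top f\ge x\}$ for $i\in S$, and pad the list to length $Kn$ with empty sets. Let $U$ be the union of $K$ independent uniform entries of the list. For each $f$,
$$\Pr[f\in U]=1-\Bigl(1-\frac{X_S(x,f)}{Kn}\Bigr)^K.$$
This lies between $\frac12\min\{1,X_S(x,f)/n\}$ and $\min\{1,X_S(x,f)/n\}$. The expected Gaussian measure of $U$ therefore lies in $[C_S/2,C_S]$, and its expected empirical measure lies in $[\widehat C_S/2,\widehat C_S]$. These two expectations differ by at most $\eta$. $\square$

## B Proofs

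### B.1 Proof of Theorem 1

Write $w_i=\mathbb EW_i$, $W_S=\sum_{i\in S}W_i$, $w_S=\mathbb EW_S$ and $p_i=P(\{i\})=\Phi(q_i/R)$.

Each $W_i$ has the form $a+(bg+c)^2$, where $a\ge0$ and $g$ is standard Gaussian. Hence $\|W_i\|_2\le\sqrt3\,w_i$ and $\|W_S\|_2\le\sqrt3\,w_S$. For $a,b\ge0$ we have $a-a^2/2-ab\le(1-e^{-a})e^{-b}\le a$. Together with Cauchy–Schwarz, this gives, for $j\notin S$,
$$w_j\bigl(1-3w_{S\cup\{j\}}\bigr)\le\widetilde P(S\cup\{j\})-\widetilde P(S)\le w_j. \tag{7}$$
Moreover, $w_i=-\log\Phi(-q_i)+\rho^2\kappa_i/2$. For $q_i\le0$, the standard Gaussian tail estimates give
$$w_i\asymp(1+|q_i|)e^{-q_i^2/2},\qquad p_i\asymp\frac{e^{-q_i^2/(2R^2)}}{1+|q_i|}. \tag{8}$$

**The example.** Apply Lemma 2 in the first $d-1$ coordinates, and take one rollout $(-b_0,\rho v_j)$ for each $j$. Add $k$ copies of $(1-b_0,\rho e_d)$, where $e_d$ is the last basis vector. Then $q_i=e_d^\top h_i/\rho-b_0$ throughout the pool.

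By (8), every set of size at most $k$ has $w_S\le k^{1-R^2+o(1)}=o(1)$. The ratio of the weight of a copy to the weight of any other rollout tends to infinity. By (7), whenever $|S|<k$, a remaining copy has a strictly larger gain than any rollout of the other kind, and all gains are positive. PKTP therefore keeps the $k$ copies, as does Linear Probe. Every other feasible set is improved by adding a copy or exchanging a rollout for a copy, so the maximizer is unique.

Lemma 1 with $\delta=0$ bounds its pass probability. A random half of the pool contains at least $k/3$ of the $v_j$ with probability $1-o(1)$, and Lemma 2 then applies. In particular, the pool is solvable.

**The kept set has constant total probability.** Let $S^*$ be optimal in a solvable pool, so that $\sum_{i\in S^*}p_i\ge1/2$. We show that the kept set $G$ satisfies $\sum_{i\in G}p_i=\Omega(1)$. This is immediate for Linear Probe. For PKTP there are two cases.

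Suppose that some feasible $S$ has $w_S>1/6$. The Paley–Zygmund inequality gives $\Pr[W_S\ge w_S/2]\ge1/12$, so $\widetilde P(S)=\Omega(1)$. The greedy guarantee then gives $\widetilde P(G)=\Omega(1)$. By (7), (8) and $R>1$,
$$\widetilde P(G)\le\sum_{i\in G}\min\{1,w_i\}=O\Bigl(\sum_{i\in G}p_i\Bigr),$$
where rollouts with $q_i>0$ are covered because they have $p_i\ge1/2$.

Otherwise, every feasible $S$ has $w_S\le1/6$, and in particular all qualities are negative. By (7), $w_i\ge w_j/2$ for all $i\in G$ and $j\notin G$. If $q_i\ge q_j$, then $p_i\ge p_j$. If $q_i<q_j$, put $\Delta=q_i^2-q_j^2$. Since $(1+|q_i|)/(1+|q_j|)\le1+\sqrt\Delta$, the first estimate in (8) forces $\Delta=O(1)$, and the second gives $p_i=\Omega(p_j)$. Matching $S^*\setminus G$ into $G\setminus S^*$ proves the claim.

**From total probability to pass@$k$.** Rollouts with $q_i<-R(\ell+1)$ contribute $o(1)$ to $\sum_{i\in G}p_i$. Group the others by $\lceil(-q_i)_+\rceil$. There are $O(\ell)$ groups, so some integer $0\le b\le R\ell+O(1)$ satisfies
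$$n:=|G^b|\ge k^{-o(1)}e^{b^2/(2R^2)}.$$
Take $y=b(R-1)/(R\rho)$. Then $b-\rho y=b/R$ and $C_{G^b}(y,n)=\bar\Phi(y)$. By (2) and (4),
$$P(G)\ge k^{-o(1)}e^{-y^2/2}\ge k^{-(R-1)^2/\rho^2-o(1)}=k^{-\gamma(0)-o(1)}.\qquad\square$$

### B.2 Proof of Theorem 2(1)

Apply Lemma 2 in any dimension $d_0\le d$ with $d_0/\log k\to\infty$. The pool consists of $k$ copies of $(-b_0,\rho v_j)$ for each $j\le k$. It is solvable. Feasible sets correspond to count vectors $n\in\mathbb Z_{\ge0}^k$ with $\sum_jn_j\le k$.

Fix a criterion, write $\varphi_j=\varphi(-b_0,\rho v_j)$, and take any maximizer $n$. Suppose that its support has more than $(D+1)\log_2(k+1)$ elements. For a subset $A$ of the support, the vector $(|A|,\sum_{j\in A}\varphi_j)$ takes at most $(k+1)^{D+1}$ values. Two different subsets therefore have the same vector. Deleting their intersection leaves disjoint nonempty sets $A$ and $A'$ with
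$$|A|=|A'|,\qquad\sum_{j\in A}\varphi_j=\sum_{j\in A'}\varphi_j.$$

Subtract $\min_{j\in A}n_j$ from each count in $A$, and add it to each count in $A'$. This preserves the size and the feature sum, and it shrinks the support. Repeating the step yields a maximizer with at most $(D+1)\log_2(k+1)=k^{\delta+o(1)}$ directions. Lemma 1 completes the proof. $\square$

**Distinct representations.** A fixed feature map takes finitely many values. Every neighborhood of $\rho v_j$ on the sphere therefore contains $k$ distinct points with a common feature vector at quality $-b_0$. Use these in place of the copies. The support reduction is unchanged, and the probability bounds persist for small neighborhoods because $P$ is continuous in the representations.

**Random ties.** In the original pool, apply the reduction to a maximizer of the largest size $k'$. Add $n_0$ further copies of each direction in the resulting support. No new count vector becomes feasible. As $n_0\to\infty$ with $k$ fixed, order $n_0^{k'}$ maximizers use only these directions, while at most order $n_0^{k'-1}$ use another. A uniformly random maximizer thus obeys the bound with probability arbitrarily close to one.

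### B.3 Proof of Theorem 2(2)

**The criterion.** Set $\eta=e^{-\ell^{3/2}}=k^{-o(1)}$ and $J=\lceil\ell\rceil+1$. For an integer $K\le k$, fix draws $f_1,\dots,f_M$ with the property in Lemma 5. The features of a rollout $(q,\rho u)$ are the constant $1$ and the indicators
$$\mathbf 1\{q\ge-b,\ u^\top f_j\ge x\},$$
for $j\le M$ and integers $0\le b\le\lceil(\rho+1)J\rceil$ and $0\le x\le J$. Since $d=k^{o(1)}$, there are at most $Kk^{o(1)}$ features, uniformly in $K$. We can therefore take $K=k^{\delta+o(1)}$ and use at most $D$ features.

The feature sums determine $|S|$ and every $\widehat C_{S^b}(x,n)$. For $b,x$ as above and an integer $1\le n\le k^2$, say that $S$ *passes the test* $(b,x,n)$ if
$$|S|\le Kn\qquad\text{and}\qquad\widehat C_{S^b}(x,n)\ge4\eta.$$
The value of this test is
$$\operatorname{val}(b,x,n)=\max_{y\in\{x,\dots,J\}}\bar\Phi\bigl(\sqrt{y^2-x^2}\bigr)\min\{1,n\bar\Phi(b-\rho y)\}.$$
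The score of $S$ is the largest value of a test that it passes, or zero if it passes none.

If $S$ passes $(b,x,n)$, then Lemma 5 gives $C_{S^b}(x,n)\ge\eta$. By Lemma 3 and (4), every $S$ therefore satisfies
$$P(S)\ge\tfrac12\eta\cdot\operatorname{score}(S). \tag{9}$$
It remains to find, in each solvable pool, a feasible set with score at least $k^{-\gamma(\delta)-o(1)}$.

**Finding a level at which the optimum succeeds.** Let $|S|\le k$ and $P(S)\ge1/2$. The probability that $u_i^\top f\ge J$ or $m_i\ge J$ for some $i\in S$ is at most $2ke^{-J^2/2}\le1/4$. Outside this event, associate with each correct rollout $i$ the integers
$$x=\lfloor(u_i^\top f)_+\rfloor,\qquad z=\lfloor(m_i)_+\rfloor,$$
both in $\{0,\dots,J-1\}$. Correctness implies $q_i\ge-b$, where
$$b=\lceil\rho(x+1)\rceil+z+1\le\rho x+z+\rho+2. \tag{10}$$

There are $J^2$ pairs $(x,z)$. For one fixed pair, then, with probability at least $1/(4J^2)$ some $i\in S^b$ has $(u_i^\top f)_+\ge x$ and $(m_i)_+\ge z$. Put $n=e^{z^2/2}$, so that $\Pr[(m_i)_+\ge z]\le1/n$. A union bound conditional on $f$ gives
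$$\mathbb E\min\Bigl\{1,\frac{|\{i\in S^b:(u_i^\top f)_+\ge x\}|}{n}\Bigr\}\ge\frac1{4J^2}.$$
For $x\ge1$, the left side is $C_{S^b}(x,n)$. For $x=0$, it is $\min\{1,|S^b|/n\}$. This is at most $2C_{S^b}(0,n)$, by (3) and $C_{S^b}(0,|S^b|)=1/2$. In both cases $C_{S^b}(x,n)\ge1/(8J^2)$.

Lemma 4 now gives a nonempty $T\subseteq S^b$ with
$$C_T\bigl(sx,n^{s^2}|T|^{1-s^2}\bigr)\ge e^{-O(\ell)}\qquad(0\le s\le1). \tag{11}$$
Note that $T^b=T$, and that the right side of (11), divided by $\eta$, tends to infinity.

**The case $|T|\le Kn$.** By (11) with $s=1$, inequality (3) and Lemma 5, the set $T$ passes $(b,x,\lceil n\rceil)$. Taking $y=x$ and using (2) and (10), we see that this test has value $k^{-o(1)}$.

**The case $|T|>Kn$.** Define
$$t=\sqrt{2\log|T|},\quad g=\sqrt{2\log K},\quad v=\sqrt{t^2-z^2},\quad z'=\sqrt{t^2-g^2}.$$
Then $g<v\le t\le\ell$ and $z<z'$. Take $s=g/v$, for which
$$n^{s^2}|T|^{1-s^2}=|T|/K=e^{z'^2/2}.$$
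By (11), inequality (3) and Lemma 5, the set $T$ passes $(b,\lfloor sx\rfloor,\lceil|T|/K\rceil)$.

To bound the value of this test, put $c=(z'-z)/\rho$ and $y=\lceil\max\{sx,x-c\}\rceil$. Then $\lfloor sx\rfloor\le y\le x$, and (10) gives $b-\rho y\le z'+\rho+2$. By (2), the value is at least
$$k^{-o(1)}e^{-F(x)/2},\qquad\text{where }F(\xi)=\max\{s\xi,\xi-c\}^2-(s\xi)^2. \tag{12}$$

The function $F$ is nondecreasing on $[0,\infty)$. Indeed, it vanishes until $\xi-c=s\xi$, and afterwards its derivative is $2(\xi-c)-2s^2\xi\ge0$. It is also $O(\ell)$-Lipschitz on $[0,J]$. By (11) with $s=1$,
$$e^{-O(\ell)}\le C_T(x,n)\le\frac{|T|\bar\Phi(x)}n\le e^{(v^2-x^2)/2}.$$
Thus $x\le v+O(\sqrt\ell)$, and so $F(x)\le F(v)+o(\ell^2)$.

It remains to bound $F(v)=\max\{g,v-c\}^2-g^2$. The function
$$H(\zeta)=\rho\sqrt{t^2-\zeta^2}+\zeta,\qquad0\le\zeta\le t,$$
increases up to $\zeta=t/R$, where it attains its maximum $Rt$. In terms of $H$,
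$$v-c=\frac{H(z)-z'}\rho,\qquad g=\frac{H(z')-z'}\rho.$$
If $z'\le t/R$, then $H(z)\le H(z')$ and $F(v)=0$. Otherwise,
$$F(v)\le\frac{(Rt-z')^2}{\rho^2}-(t^2-z'^2)=\frac{(Rz'-t)^2}{\rho^2}.$$
For fixed $g$, the quantity $Rz'-t=R\sqrt{t^2-g^2}-t$ increases with $t$. Since $t\le\ell$ and $g^2=(\delta+o(1))\ell^2$, in both cases
$$F(v)\le\frac{\bigl(R\sqrt{\ell^2-g^2}-\ell\bigr)_+^2}{\rho^2}=(\gamma(\delta)+o(1))\,\ell^2.$$
By (12), $T$ has score at least $k^{-\gamma(\delta)-o(1)}$. Inequality (9) gives the claim for every maximizer.

**Greedy optimization.** For each test $(b,x,n)$, the function $S\mapsto\widehat C_{S^b}(x,n)$ is an average of truncated counts. It is therefore normalized, monotone and submodular. Greedy selection with budget $\min\{k,Kn\}$ attains a $1-1/e$ fraction of its maximum at that budget [15].

For the test identified above, $T$ is feasible and has empirical value at least $e^{-O(\ell)}$. The greedy set thus has empirical value above $4\eta$, and it passes the same test. Run one greedy pass for each of the $O(k^2\log k)$ tests and return the set with the highest score. By (9), it has the stated guarantee. $\square$

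### B.4 Proof of Theorem 3

For part 1, we may assume $r\ge1$. Use the pool of Appendix B.2 with
$$d_0=\min\bigl\{d,\ \lceil(\log k)^{3/2}/\sqrt r\,\rceil\bigr\},$$
so that $d_0/\log k\to\infty$. All qualities are equal, and all representations are scaled sign vectors in the first $d_0$ coordinates. The tensors in Definition 2 are therefore determined by the sums of the multilinear monomials of degree at most $r$ in the signs.

Each monomial takes values in $\{\pm1\}$ and can be stored as one binary feature. The constant monomial records $|S|$. The number of features is at most $(ed_0/r)^r$, whose logarithm is
$$O\Bigl(r\log\frac{\log k}{r}\Bigr)=o(\log k).$$
On this pool, every objective of order $r$ is thus a criterion of size $k^{o(1)}$. Appendix B.2 applies with $\delta=0$.

For part 2, put $\theta=\rho/R$. As a function of a standard Gaussian $g$,
$$\Phi(q+\rho g)=\Pr\bigl[\theta g+\sqrt{1-\theta^2}\,g'\ge-q/R\mid g\bigr],$$
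where $g'$ is an independent standard Gaussian. This is an indicator smoothed by the Ornstein–Uhlenbeck operator, which multiplies the $j$th Hermite coefficient by $\theta^j$. Truncating its Hermite expansion at degree $r$ therefore has $L^2$ error at most $\theta^r\le k^{-2}$.

Let $\Lambda_S=\sum_{i\in S}\Phi(q_i+h_i^\top f)$, and let $\Lambda_S^{(r)}$ be the sum of the truncations. The objective $\mathbb E\min\{1,\Lambda_S^{(r)}\}$ has order $r$, and it differs from $\mathbb E\min\{1,\Lambda_S\}$ by at most $1/k$. Conditional independence gives
$$(1-1/e)\,\mathbb E\min\{1,\Lambda_S\}\le P(S)\le\mathbb E\min\{1,\Lambda_S\}.$$
Comparing a maximizer with an optimal set proves the claim. $\square$

### B.5 Proof of Proposition 1

We use two facts about a nonzero polynomial $W$ of degree at most $r$ in standard Gaussians. Hypercontractivity gives $\|W\|_4\le3^{r/2}\|W\|_2$, and hence $\|W\|_2\le3^r\|W\|_1$ by Hölder's inequality. The Carbery–Wright inequality [16] gives
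$$\Pr\bigl[|W|\le\varepsilon\|W\|_2\bigr]\le C_0r\varepsilon^{1/r}$$
for an absolute constant $C_0\ge1$.

Let $w=\max_i\mathbb EW_i$ and $A=kw$. If $w=0$, every set is a maximizer, so assume $w>0$. Let $S_0$ consist of the $k$ copies of a rollout attaining $w$. Put $A_0=(2C_0r\log k)^{2r}=k^{o(1)}$.

If $A\ge A_0$, Carbery–Wright with $\varepsilon=A^{-1/2}$ gives
$$1-\widetilde P(S_0)\le e^{-\sqrt A}+C_0rA^{-1/(2r)}\le1/\log k.$$
The set $S_0$ has one direction, so Lemma 1 finishes this case.

If $A<A_0$, the Paley–Zygmund inequality gives
$$\widetilde P(S_0)\ge\tfrac14\,9^{-r}(1-e^{-A/2})\ge Ak^{-o(1)}.$$
By monotonicity, $\widetilde P$ has a maximizer $S^*$ of size $k$. Draw $p$ of its members uniformly with replacement, and form $S$ by taking $\lfloor k/p\rfloor$ fresh copies for each draw. This set is feasible. Since $e^{-a}$ is $1$-Lipschitz for $a\ge0$, the rounding error and the variance of the sample mean give
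$$\mathbb E\bigl|\widetilde P(S)-\widetilde P(S^*)\bigr|\le\mathbb E\Bigl|\sum_{i\in S}W_i-\sum_{i\in S^*}W_i\Bigr|\le A\Bigl(\frac pk+\frac{3^r}{\sqrt p}\Bigr).$$
For a suitable $p=k^{o(1)}$, this is at most $\widetilde P(S_0)/\log k\le\widetilde P(S^*)/\log k$. Some outcome $S$ therefore has the required surrogate value. It has at most $p$ directions, so Lemma 1 with $\delta=0$ bounds $P(S)$. $\square$
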